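# A Short Proof of the Asymptotic Properties of Density Estimators With Uncertain Population Membership

Claude

*Autonomous unpublished manuscript*

We give a short, unified proof of the two theorems of Ma, Hart, and Carroll (2011) on kernel density estimation when only the probabilities of population membership are known. The kernel is bounded, symmetric, and compactly supported, and the densities have bounded second derivatives. One linear identity and one Cauchy–Schwarz bound give the bias and variance of the weighted least squares estimator. Two remainder terms in the published theorem are false as printed. We give counterexamples and prove valid remainders for arbitrary weights. We recover the printed bias remainder when the density has a fourth derivative, and the printed variance remainder when a constant determined by the weights stays bounded. For continuously distributed membership probabilities and locally positive proposed densities, an orthogonality argument then gives equivalence with the locally efficient estimator, even where the true densities vanish.

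KEY WORDS: Kernel estimator; Locally efficient estimator; Mixture with varying concentrations; Weighted least squares.

## 1. INTRODUCTION

Consider observations $S_1,\ldots,S_n$, each drawn from one of $P$ populations with unknown densities $\mathbf f=(f_1,\ldots,f_P)^{\mathrm T}$. The population labels are hidden, but each $S_i$ comes with a known vector $\mathbf q_i=(q_{i1},\ldots,q_{iP})^{\mathrm T}$ of membership probabilities. Given these vectors, the $S_i$ are independent, with densities
$$g_i(t)=\mathbf q_i^{\mathrm T}\mathbf f(t).$$
The aim is to estimate $f_j$ at a point $s$. Such data occur in nutritional epidemiology, where groups are defined by an intake that is measured with error.

Ma, Hart, and Carroll (2011), hereafter MHC, studied this problem for continuously distributed $\mathbf q_i$. Their Theorem 1 gives the bias and variance of a weighted least squares kernel estimator. Their Theorem 2 states that a locally efficient estimator, derived from the work of Ma and Wang (2012), is asymptotically equivalent to a member of that family. We obtain both theorems from a single scalar observation. With bandwidth $h$, a kernel term is nonzero with probability $O(h)$, so its variance equals its second moment up to a factor $1+O(h)$. Both moments that matter are then linear in the densities, and the sum over observations can be taken before any approximation is made.

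The first theorem needs two corrections. Its bias remainder $O(h^4)$ does not follow from the two derivatives that MHC assume, and its variance remainder $O(n^{-1})$ does not hold for arbitrary weights. We prove both leading terms under the original assumptions and state when the printed remainders are valid. The second theorem holds in the setting of MHC, and we prove it with an explicit relative rate.

Several ingredients are not new. The model is also known as a mixture with varying concentrations (Maiboroda 1996), and identity (2) below is the unbiasedness condition of that literature; see Maiboroda and Sugakova (2019). Kernel estimators in that model were studied by Sugakova (1999) and Ivan'ko (2005), and the constant weight version is the oracle estimator of Fan, Ke, and Shi (2026). MHC themselves use (2), in matrix form, to compute expectations. The Taylor expansion is the classical one (Rosenblatt 1956), and our orthogonality relation is that of generalized least squares (Aitken 1935). Our way of comparing two coefficient vectors is the energy estimate familiar from perturbed variational problems (Ciarlet 1978). We prove everything that we use, apart from Taylor's theorem and the strong law of large numbers.

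Section 2 puts the two estimators in a common form. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 compares the proofs. The regularity conditions and the proofs of the theorems are in the Appendix.

## 2. ESTIMATION

Fix $j$ and $s$, let $h=h_j$ be the bandwidth, and write $K_h(x)=K(x/h)/h$, $\sigma_K^2=\int u^2K(u)\,du$, and $C_K=\int K^2(u)\,du$. As in MHC, all moments are conditional on $\mathbf q_1,\ldots,\mathbf q_n$. Norms are Euclidean, and $\mathbf e_j$ is the $j$th coordinate vector.

### 2.1 Basic Estimator

Let $w_1,\ldots,w_n$ be nonnegative weights, not depending on the $S_i$, for which $\mathcal M_q=(n^{-1}\sum_i w_i\mathbf q_i\mathbf q_i^{\mathrm T})^{-1}$ exists. The weighted least squares estimator is
$$\widehat f_j(s)=\sum_{i=1}^n a_iK_h(S_i-s),\qquad a_i=n^{-1}w_i\,\mathbf e_j^{\mathrm T}\mathcal M_q\mathbf q_i. \tag{1}$$
By the definition of $\mathcal M_q$,
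$$\sum_i a_i\mathbf q_i=\mathbf e_j,\qquad\text{and hence}\qquad \sum_i a_ig_i=f_j. \tag{2}$$
We also set
$$v(t)=\sum_i a_i^2g_i(t),\qquad c_j=n\|\mathbf a\|^2.$$
Substituting for $a_i$ gives the matrix expressions used by MHC:
$$nv(s)=\mathbf e_j^{\mathrm T}\mathcal M_q\Big\{n^{-1}\sum_i w_i^2\mathbf q_i\mathbf q_i^{\mathrm T}\mathbf q_i^{\mathrm T}\mathbf f(s)\Big\}\mathcal M_q\mathbf e_j,\qquad
c_j=\mathbf e_j^{\mathrm T}\mathcal M_q\Big\{n^{-1}\sum_i w_i^2\mathbf q_i\mathbf q_i^{\mathrm T}\Big\}\mathcal M_q\mathbf e_j. \tag{3}$$

### 2.2 A Locally Efficient Class

Let $\mathbf f^*$ be a vector of proposed densities, positive near $s$, and put $\gamma_i(t)=\mathbf q_i^{\mathrm T}\mathbf f^*(t)$. Assume that the $\mathbf q_i$ span $\mathbb R^P$. For $t$ near $s$, let $a_i(t)$ be the coefficients in (1) for the weights $w_i=1/\gamma_i(t)$. Explicitly,
$$a_i(t)=\frac{\boldsymbol\lambda(t)^{\mathrm T}\mathbf q_i}{\gamma_i(t)},\qquad \boldsymbol\lambda(t)=\Big\{\sum_i\frac{\mathbf q_i\mathbf q_i^{\mathrm T}}{\gamma_i(t)}\Big\}^{-1}\mathbf e_j.$$
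The locally efficient estimator, equation (8) of MHC, is
$$\widehat f_j^*(s)=\sum_{i=1}^n a_i(S_i)K_h(S_i-s), \tag{4}$$
where a term is zero whenever its kernel factor is zero. The coefficients $a_i(t)$ satisfy (2) for each $t$. Because $\gamma_i(t)a_i(t)$ is linear in $\mathbf q_i$, they also satisfy
$$\sum_i\gamma_i(t)a_i(t)d_i=0\qquad\text{whenever}\qquad\sum_i d_i\mathbf q_i=\mathbf 0. \tag{5}$$

## 3. ASYMPTOTIC PROPERTIES

Conditions C1–C3 in the Appendix are those of MHC, less the requirements that we do not need. Condition C4 holds almost surely in their setting of continuously distributed membership probabilities. Define
$$R(x)=\tfrac12\{f_j(s+x)+f_j(s-x)\}-f_j(s)-\tfrac12x^2f_j''(s).$$

**Theorem 1.** *Assume C1–C3, and let the weights be any nonnegative numbers for which $\mathcal M_q$ exists.*

*(a) The bias of $\widehat f_j(s)$ is*
$$\tfrac12h^2\sigma_K^2f_j''(s)+\int K(u)R(hu)\,du.$$
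*The last term is $o(h^2)$. It is $O(h^4)$ if $R(x)=O(x^4)$, and in particular if $f_j^{(4)}(s)$ exists.*

*(b) The variance of $\widehat f_j(s)$ is*
$$(nh)^{-1}\mathbf e_j^{\mathrm T}\mathcal M_q\Big\{n^{-1}\sum_i w_i^2\mathbf q_i\mathbf q_i^{\mathrm T}\mathbf q_i^{\mathrm T}\mathbf f(s)\Big\}\mathcal M_q\mathbf e_j\,C_K+O(c_j/n).$$
*The implied constant does not depend on the weights or on the $\mathbf q_i$. The remainder is therefore $O(n^{-1})$ if $c_j$ is bounded.*

*Remark 1.* By (3), $c_j$ is bounded whenever $\mathcal M_q$ and $n^{-1}\sum_i w_i^2$ are bounded. Under C4, this is so for all weights lying between two positive constants, because $\sum_i\mathbf q_i\mathbf q_i^{\mathrm T}=\sum_k\sum_iq_{ik}\mathbf q_i\mathbf q_i^{\mathrm T}$. Constant weights and the weights $1/\gamma_i(s)$ are of this kind.

*Remark 2.* The optimal weights of MHC also follow from (5). Suppose that every $g_i(s)>0$, and let $\mathbf a^\circ$ be the coefficients for $w_i=1/g_i(s)$. For any $\mathbf a$ satisfying (2), apply (5) with $g_i$ in place of $\gamma_i$ and $\mathbf d=\mathbf a-\mathbf a^\circ$. This gives
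$$\sum_i a_i^2g_i(s)=\sum_i (a_i^\circ)^2g_i(s)+\sum_i d_i^2g_i(s),$$
so $\mathbf a^\circ$ minimizes the leading variance term.

**Theorem 2.** *Assume C1–C3, suppose that the $\mathbf q_i$ span $\mathbb R^P$, and take $w_i=1/\gamma_i(s)$ in (1). Then $D=\widehat f_j^*(s)-\widehat f_j(s)$ satisfies $E(D)=0$ and $E(D^2)=O(c_jh/n)$. If, in addition, either C4 holds or $f_k(s)>0$ for all $k$, then there is a constant $C$ such that, for all large $n$,*
$$E(D^2)\le Ch^2\min\big[\operatorname{var}\{\widehat f_j(s)\},\ \operatorname{var}\{\widehat f_j^*(s)\}\big]. \tag{6}$$
*In particular, $E(D^2)$ is then at most $Ch^2$ times the mean squared error (MSE) of either estimator.*

## 4. EXAMPLES

The first two examples show that the qualifications in Theorem 1 cannot be dropped. The third explains the role of (6). In each, all $P$ populations have the same density $f$, the kernel is nonnegative, and the $\mathbf q_i$ are sampled from a density on the simplex. With standard normal proposed densities and $h=n^{-1/4}$, all of the assumptions of MHC hold.

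*Example 1.* Let $s=0$ and $f(t)=c(1+|t|^{2+\alpha})\exp(-t^4)$, where $0<\alpha<2$ and $c$ is a normalizing constant. Then $f''$ is bounded and continuous, and $R(x)=c|x|^{2+\alpha}+O(x^4)$. The bias remainder is
$$ch^{2+\alpha}\int|u|^{2+\alpha}K(u)\,du+O(h^4),$$
which is not $O(h^4)$. Because $\alpha$ can be arbitrarily small, C1–C3 give no power improvement on $o(h^2)$.

*Example 2.* Let $f$ be standard normal. The $S_i$ are identically distributed, so
$$\operatorname{var}\{\widehat f_j(s)\}=\|\mathbf a\|^2\operatorname{var}\{K_h(S_1-s)\}=\frac{C_Kv(s)}{h}-\frac{c_j}{n}\{f(s)^2+o(1)\}.$$
Here we used $\int K^2(u)f(s+hu)\,du=C_Kf(s)+O(h^2)$, which follows from the symmetry of $K$. The remainder is thus $O(n^{-1})$ if and only if $c_j$ is bounded. If $w_i=1$ for $i\le P$ and $w_i=0$ otherwise, then $c_j/n$ is a positive constant, and the remainder does not even tend to 0.

*Example 3.* Let $s=0$, and let $f$ satisfy C3 and be proportional to $t^4$ near 0. For the weights of Theorem 2, the bias is $O(h^4)$, and the variance is $O(h^3/n)$ by (A.2). With $h=n^{-1/4}$, the MSE is $O(h^7)$, whereas $h/n=h^5$. The bound $E(D^2)=O(h/n)$, with which the proof in MHC ends, therefore does not by itself give equivalence. Inequality (6) does.

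## 5. DISCUSSION

The published proof of Theorem 1 is already brief, and the saving there is modest. The matrix calculations and the expansions for individual observations are replaced by one approximation of each of two scalar functions, $f_j$ and $v$. The Taylor step remains, because the case $P=1$ is the ordinary kernel estimator.

The larger saving is that the same two moment formulas also prove Theorem 2. The published argument expands a double sum over pairs of observations. Its last step needs a Lipschitz bound on the coefficients, uniform in the sample, which is not spelled out. Here there is no double sum, and the Lipschitz bound follows from (5) in two lines, with no differentiation of an inverse matrix. The requirement $nh^3\to\infty$ is not used.

Like the original theorems, ours concern a fixed point and known membership probabilities. They do not cover weights or bandwidths chosen from the $S_i$.

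## APPENDIX

### A.0 List of Regularity Conditions

C1. The kernel $K$ is bounded, even, and zero outside an interval $[-r,r]$, and $\int K=1$.

C2. $h\to0$ as $n\to\infty$.

C3. The $f_k$ have bounded second derivatives. For Theorem 2, so do the $f_k^*$, and these are positive near $s$.

C4. There is a $\kappa>0$ such that, for all $k$ and all large $n$, the smallest eigenvalue of $n^{-1}\sum_iq_{ik}\mathbf q_i\mathbf q_i^{\mathrm T}$ is at least $\kappa$.

In the setting of MHC, the $\mathbf q_i$ are independent copies of a vector $\mathbf Q$ with a density on the simplex. For each $\mathbf x\ne\mathbf 0$ we then have $Q_k(\mathbf x^{\mathrm T}\mathbf Q)^2>0$ almost surely, so $E(Q_k\mathbf Q\mathbf Q^{\mathrm T})$ is positive definite. By the strong law, C4 holds almost surely.

By C3, there is a compact interval $I$ centered at $s$ on which the $f_k$ and $f_k^*$ are bounded by some $B$ and Lipschitz with some constant $L$, and on which $f_k^*\ge m>0$. The convex combinations $g_i$ and $\gamma_i$ inherit the respective bounds, whatever the $\mathbf q_i$. We take $n$ so large that $[s-rh,s+rh]\subset I$ and $2rBh\le1/2$.

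### A.1 Two Moment Formulas

Let $b_1,\ldots,b_n$ be continuous functions on $I$, and let $T=\sum_iZ_i$, where $Z_i=b_i(S_i)K_h(S_i-s)$. Then, for some $\eta\in[0,2rBh]$,
$$E(T)=\int K_h(t-s)\sum_ib_i(t)g_i(t)\,dt, \tag{A.1}$$
$$\operatorname{var}(T)=(1-\eta)\int K_h^2(t-s)\sum_ib_i^2(t)g_i(t)\,dt. \tag{A.2}$$

The first formula is linearity of expectation. For the second, $Z_i$ vanishes outside the event $|S_i-s|\le rh$, whose probability is at most $2rBh$. The Cauchy–Schwarz inequality gives $(EZ_i)^2\le2rBh\,E(Z_i^2)$. By independence, $\operatorname{var}(T)$ therefore lies between $(1-2rBh)\sum_iE(Z_i^2)$ and $\sum_iE(Z_i^2)$, and this last sum is the integral in (A.2). ∎

### A.2 Proof of Theorem 1

Take $b_i\equiv a_i$. By (A.1), (2), and the symmetry of $K$,
$$E\{\widehat f_j(s)\}=\int K(u)f_j(s+hu)\,du=f_j(s)+\tfrac12h^2\sigma_K^2f_j''(s)+\int K(u)R(hu)\,du.$$
Taylor's theorem gives $R(x)=o(x^2)$, and $R(x)=O(x^4)$ if $f_j^{(4)}(s)$ exists. Because $K$ is bounded with compact support, this proves (a).

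On $I$, the function $v$ is bounded by $B\|\mathbf a\|^2$ and has Lipschitz constant $L\|\mathbf a\|^2$. Hence, by (A.2),
$$\operatorname{var}\{\widehat f_j(s)\}=\frac{1+O(h)}{h}\int K^2(u)v(s+hu)\,du=\frac{C_Kv(s)}{h}+O(\|\mathbf a\|^2).$$
By (3), this is (b). ∎

### A.3 Proof of Theorem 2

Now $\mathbf a=\mathbf a(s)$. For $t\in I$, put $\mathbf d(t)=\mathbf a(t)-\mathbf a$. By (2), $\sum_id_i(t)\mathbf q_i=\mathbf 0$, so (5) applies to $\mathbf d(t)$ both at $t$ and at $s$. Subtracting the two relations gives
$$\sum_i\gamma_i(t)d_i^2(t)=\sum_i\{\gamma_i(s)-\gamma_i(t)\}a_id_i(t).$$
The left side is at least $m\|\mathbf d(t)\|^2$, and the right side is at most $L|t-s|\,\|\mathbf a\|\,\|\mathbf d(t)\|$. Thus
$$\|\mathbf d(t)\|\le(L/m)|t-s|\,\|\mathbf a\|.$$

Write $\bar f=\max_kf_k$ and $J=\int K_h^2(t-s)\bar f(t)\,dt$. The choice $b_i=d_i$ in Section A.1 gives $T=D$. Because $\sum_id_i(t)g_i(t)=0$ and $g_i\le\bar f$, we obtain $E(D)=0$ and
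$$E(D^2)\le(Lrh/m)^2\|\mathbf a\|^2J. \tag{A.3}$$
As $J\le BC_K/h$, this is $O(c_jh/n)$.

For (6), it is enough to find a constant $\rho>0$ such that, for large $n$,
$$v(t)\ge\rho\|\mathbf a\|^2\bar f(t)\qquad\text{for }|t-s|\le rh. \tag{A.4}$$
Indeed, (A.2) then gives $\operatorname{var}\{\widehat f_j(s)\}\ge\rho\|\mathbf a\|^2J/2$, so (A.3) bounds $E(D^2)$ by a constant times $h^2\operatorname{var}\{\widehat f_j(s)\}$. By the triangle inequality, the standard deviation of $\widehat f_j^*(s)$ is then at least half that of $\widehat f_j(s)$ for large $n$, and (6) follows.

If all $f_k(s)>0$, then (A.4) follows from $v\ge\|\mathbf a\|^2\min_kf_k$ and continuity. Under C4, write $a_i=\boldsymbol\lambda^{\mathrm T}\mathbf q_i/\gamma_i(s)$ with $\boldsymbol\lambda=\boldsymbol\lambda(s)$. Because $m\le\gamma_i(s)\le B$ and $\|\mathbf q_i\|\le1$, for every $k$ we have
$$\sum_ia_i^2q_{ik}\ge\frac{\kappa n\|\boldsymbol\lambda\|^2}{B^2}\ge\frac{\kappa m^2}{B^2}\|\mathbf a\|^2.$$
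Multiplying by $f_k(t)$ and summing over $k$ gives (A.4) with $\rho=\kappa m^2/B^2$. ∎
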